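# Optimal rate exponents for optional Pólya trees with regions of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an optional Pólya tree can learn a $\beta$-Hölder density on $[0,1]^p$ that is bounded away from zero, $\beta\ge1$, when the partition scheme is free. The prior does not depend on the sample size, its stopping probabilities stay away from $0$ and $1$, and each region has boundedly many cuts into boundedly many parts. If every part keeps a fixed fraction of the volume, the best rate is $n^{-\beta/(3\beta+p-1)}$ up to logarithms. This holds for the root mean predictive Kullback–Leibler risk and, when the Dirichlet weights are proportional to volumes, for $L_1$ contraction of the posterior. A scheme that cuts along polynomial level sets attains the rate adaptively up to any prescribed smoothness. Without the volume condition, the best predictive rate is $n^{-\min\{\beta/(2\beta+p),\,1/3\}}$ up to logarithms.

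*Key words:* Pólya tree, recursive partition, density estimation, lower bound, saturation.

## 1. Introduction

Wong and Ma [18] obtained a conjugate prior on densities by letting each node of Ferguson's Pólya tree [8] decide at random whether to stop and, if not, how to divide. They proved that the prior has large support and a weakly consistent posterior. Their definition allows regions of any shape, although their examples use dyadic boxes.

With boxes, a Lipschitz density in $p$ dimensions is learned at the rate $n^{-1/(p+2)}$, and further smoothness does not help in general. It is natural to blame the piecewise constant form of the densities, and the usual remedies give up that form in favor of soft splits or ensembles [13, 16]. In this paper we keep the construction of [18] and ask what the best of all partition schemes can do.

We consider fixed priors with boundedly many cuts and parts per region, and with stopping probabilities bounded away from $0$ and $1$. We call a scheme *balanced* if every part keeps a fixed fraction of the volume of its parent. Accuracy is measured by the square root of the Kullback–Leibler risk of the posterior mean, averaged over the first $n$ sample sizes. Over a ball of $\beta$-Hölder densities bounded away from zero, $\beta\ge1$, the best rate is $n^{-r}$ up to logarithms, with $r$ as follows.

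| Partition schemes | Best exponent $r$ |
|---|---|
| dyadic boxes | $1/(p+2)$ |
| all balanced schemes | $\beta/(3\beta+p-1)$ |
| all schemes | $\min\{\beta/(2\beta+p),\,1/3\}$ |

The second line is our main result. It also gives the best $L_1$ contraction exponent of the posterior among balanced priors whose Dirichlet weights are proportional to volumes. These are the weights recommended in [18], and with them the hypotheses of [18] force the scheme to be balanced. For $p\ge2$ and $\beta>1$ the exponent lies strictly between that of boxes and the minimax exponent $\beta/(2\beta+p)$. It tends to $1/3$ as $\beta\to\infty$ in every dimension. For $p=\beta=10$, the three lines read $1/12$, $10/39$ and $1/3$.

The exponent has a simple explanation. To reach accuracy $\varepsilon$, the leaves must follow about $1/\varepsilon$ level surfaces of the density, and one surface takes about $\varepsilon^{-(p-1)/\beta}$ bits to describe. In a balanced scheme the address of a leaf holds only $O(\log n)$ bits. So about $\varepsilon^{-1-(p-1)/\beta}$ leaves are needed, even when the surfaces are translates of each other. Optional stopping charges a constant in log marginal likelihood for each leaf. Equating this charge with $n\varepsilon^2$ gives the rate.

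Section 2 fixes the setting. Section 3 proves the lower bounds, and shows that for $p\ge2$ every balanced scheme misses the exponent $1/3$ on some polynomial density. Section 4 constructs schemes that attain the bounds. Section 5 lists what remains open.

We close with some remarks on related work. Stopping in Pólya trees is due to Hutter [11]. Rates for smoothness at most one were proved by Castillo and Randrianarisoa [3] for univariate optional Pólya trees, and by Liu and Wong [14] and Ročková and van der Pas [17] for other priors on partitions into boxes. Closest to our construction is the work of Davydov [5] and of Davydov, Kozynenko and Skorokhodov [6], which extends a planar result of Kochurov. They slice small cubes by hyperplanes orthogonal to the gradient, and obtain the approximation order $I^{-2/(p+1)}$ with $I$ cells, which is best possible for convex cells. We borrow the idea of cubes followed by slices. Our slices are curved, are produced by a fixed scheme with boundedly many choices per step, and give the order $I^{-\beta/(\beta+p-1)}$. Quantized polynomial boundaries also appear in surflets [4], and counting arguments against dictionaries of polynomial size appear in Donoho [7]. We know of no earlier rate lower bound that covers all partition schemes.

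## 2. Partition schemes and risk

Let $\Omega=[0,1]^p$, with Lebesgue measure $\mu$. A scheme gives each elementary region $A$, starting from $\Omega$ at level $0$, a list of $M(A)$ partitions
$$A=\bigcup_{i=1}^{K^j(A)}A_i^j,\qquad j=1,\dots,M(A),$$
into measurable parts of positive volume. As in the notation of [18], a region is identified by its address, that is, by the cuts and parts that lead to it.

Under the optional Pólya tree $\pi$, a region $A$ that has been reached stops with probability $\rho(A)$. Otherwise it selects cut $j$ with probability $\lambda_j(A)$, and divides its mass in proportions $\theta(A)\sim\operatorname{Dirichlet}(\alpha^j(A))$. The regions reached are the *nodes* of the random tree, and the stopped nodes are its *leaves*. The random measure $Q$ has a density $q$ that is constant on each leaf.

**Definition 1.** The prior is *regular* if, for some $\delta\in(0,1/2]$ and all $A$ and $j$,
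$$\delta\le\rho(A)\le1-\delta,\qquad M(A)\le1/\delta,\qquad 2\le K^j(A)\le1/\delta.$$
It is *balanced* if in addition $\mu(A_i^j)\ge\delta\mu(A)$ for all parts. It is *centered* if $\alpha_i^j(A)=a^j(A)\mu(A_i^j)/\mu(A)$ for some numbers $a^j(A)>0$.

Regularity follows from the hypotheses of Theorems 2–4 in [18]. We impose no bound on $a^j(A)$.

In a balanced scheme there are at most $\delta^{-2k}$ regions at level $k$, each of volume at most $(1-\delta)^k$. Hence there is $\kappa<\infty$ such that
$$\#\{A:\mu(A)\ge v\}\le2v^{-\kappa},\qquad 0<v\le1.\tag{2.1}$$
If every cut halves the volume and $M(A)\le M$, we may take $\kappa=\log_2(2M)$.

Let $\mathbf x=(X_1,\dots,X_n)$ be a sample from a distribution $F$ with density $f$, and let $n(A)$ be the number of observations in $A$. Write $\Phi_n(\mathbf x)=\int\prod_iq(X_i)\,d\pi(q)$ for the marginal density, and $\bar q_i$ for the posterior mean after $i$ observations. The cumulative predictive risk is
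$$R_n(f)=\sum_{i=0}^{n-1}E_f\operatorname{KL}(f,\bar q_i)=E_f\log\frac{\prod_if(X_i)}{\Phi_n(\mathbf x)},$$
where the second equality is the chain rule; see [1]. The table in Section 1 refers to $(R_n/n)^{1/2}$.

Let $\|\cdot\|_\beta$ be the Hölder norm, which controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants of the highest ones. Let $\mathcal H(\beta)$ be the set of densities with $\|f\|_\beta\le\Lambda$ and $f\ge1/\Lambda$, where $\Lambda$ is any constant large enough in terms of $\beta$ and $p$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 3. Lower bounds

All our lower bounds rest on the following property.

**Definition 2.** A function $f$ is *$(\varepsilon,v)$-rough* for a scheme if
$$\mu\{x\in A:|f(x)-z|\le\varepsilon\}\le\mu(A)/2$$
for every real $z$ and every elementary region $A$ with $\mu(A)\ge v$.

### 3.1. The posterior mean

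**Lemma 1.** *For a regular prior there are $c$ and $C$, depending only on $\delta$, with the following property. If the density $f$ is $(\varepsilon,v)$-rough, $v\le c$ and $nv\varepsilon^2\ge C$, then $R_n(f)\ge c/v$.*

*Proof.* Call a region large if its volume is at least $v$. Assume $v\le\delta/4$, and put $J=\lfloor\delta/(4v)\rfloor\ge\delta/(8v)$. Reveal the prior's stopping and selection decisions at large nodes one at a time, in breadth-first order. End after $J$ visits, or earlier if no unvisited large node remains. Let $\mathcal S$ be the set of visited nodes that stopped. It has at most $(1+1/\delta)^J\le e^{1/(4v)}$ possible values.

Call $\mathcal S$ good if its total volume is at least $\eta=\delta^2/16$. Suppose the exploration ends early. Then the unvisited children of visited nodes number at most $J/\delta$, and have total volume at most $1/4$. So $\mathcal S$ is good.

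Each visit stops with conditional probability at least $\delta$. By the Chernoff bound, the probability of making $J$ visits with fewer than $\delta J/2$ stops is at most $e^{-\delta J/8}$. Since $v\delta J/2\ge\eta$, we obtain
$$\pi(\mathcal S\text{ is not good})\le e^{-\delta J/8}.$$

For each large $A$, fix a median $z_A$ of $f$ on $A$. Divide $A$ into sets $A^+$ and $A^-$ of equal volume, with $f\ge z_A$ on $A^+$ and $f\le z_A$ on $A^-$. Roughness gives
$$F(A^+)-F(A^-)=\int_A|f-z_A|\,d\mu\ge\varepsilon\mu(A)/2.$$
For good $\mathcal S$ put $\psi_{\mathcal S}=\sum_{A\in\mathcal S}(1_{A^+}-1_{A^-})$. Then $|\psi_{\mathcal S}|\le1$ and $\int\psi_{\mathcal S}f\ge\eta\varepsilon/2$. On the other hand, $\int\psi_{\mathcal S}q=0$ for every $q$ whose exploration yields $\mathcal S$.

Let $E$ be the event that $n^{-1}\sum_i\psi_{\mathcal S}(X_i)\ge\eta\varepsilon/4$ for all good $\mathcal S$. Take $C=32/\eta^2$, so that Hoeffding's bound $\exp(-n\eta^2\varepsilon^2/32)$ is at most $e^{-1/v}$. Then
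$$P_f(E^c)\le e^{1/(4v)}e^{-1/v}\le\tfrac12,\qquad\int_E\Phi_n\le e^{-\delta J/8}+e^{-1/v}.$$
The data processing inequality gives
$$R_n(f)\ge-P_f(E)\log\int_E\Phi_n-\log2,$$
which is at least $c/v$ when $v$ is small. $\square$

The proof did not use the Dirichlet weights. Its first consequence is a ceiling that holds in every dimension.

**Theorem 1.** *Suppose the density $f$ satisfies $\mu\{|f-z|\le\varepsilon\}\le B\varepsilon$ for all $z$ and all $\varepsilon>0$, as every nonconstant affine density does. Then for every regular prior, $R_n(f)\ge cn^{1/3}$ for all large $n$.*

*Proof.* The density is $(\varepsilon,2B\varepsilon)$-rough for every scheme. Apply Lemma 1 with $\varepsilon$ a large multiple of $n^{-1/3}$. $\square$

Lemma 1 also recovers the limit for boxes. A box of volume $v$ has a side of length at least $v^{1/p}$. So an affine density with all slopes nonzero is $(cv^{1/p},v)$-rough, and $R_n(f)\ge cn^{p/(p+2)}$.

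### 3.2. The posterior distribution

A bound on $R_n$ concerns an average over sample sizes. The next lemma applies along the whole sequence of sample sizes, and to the weaker $L_1$ loss.

**Lemma 2.** *Let the prior be balanced and centered, and let $f$ be a density with $1/3\le f\le3$. Suppose that $v_n\log n\to0$ and that, for all large $n$, $f$ is $(\varepsilon_n,v_n)$-rough with*
$$(\log n)^2\le nv_n\le\varepsilon_n^{-2}.$$
*Then, for some $c>0$,*
$$E_f\,\pi\big(\|q-f\|_1\le c\,\varepsilon_n(\log n)^{-3/2}\mid\mathbf x\big)\longrightarrow0.$$

*Proof.* We drop the subscript $n$. Call a region small if its volume is at most $v/\delta$. Put $L=2\lceil(2/\delta)\log n\rceil$. Regions at level $L/2$ have volume at most $n^{-2}$. For large $n$ they are small, and $\Omega$ is not.

*Step 1: typical data and trees.* For a cut of $A$ into parts $A_i$, write
$$t_i=F(A_i)/F(A),\qquad w_i=\mu(A_i)/\mu(A).$$
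Note that $\delta/9\le t_i\le1-\delta/9$. The number of regions of level at most $L$ is polynomial in $n$. Put $\ell=C_1\log n$ with $C_1$ large. By the Hoeffding and Chernoff inequalities, with probability tending to one, every cut of every small region of level less than $L$ satisfies
$$|n(A_i)-n(A)t_i|\le\sqrt{\ell\,n(A)},\qquad n(A)\le6nv/\delta\le\ell/\varepsilon^2.\tag{3.1}$$
Fix such a sample.

Let $T$ denote the stopping and selection decisions at levels less than $L$. The likelihood factorizes over nodes, as in [18, Section 3]. Thus, given $T$ and $\mathbf x$, the vectors $\theta(A)$ at the split nodes of $T$ are independent and Dirichlet, with parameters $\alpha_i+n(A_i)$. Also, the subtree below a node without observations keeps its prior law.

Let $U$ be the total volume of the nodes at level $L$. At most $n$ nodes at level $L/2$ contain observations. Hence
$$E(U\mid\mathbf x)\le n\cdot n^{-2}+(1-\delta)^{L/2}\le2/n.$$
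It therefore suffices to consider a fixed $T$ with $U\le1/8$.

*Step 2: the small nodes must carry signal.* Define the distance $\Delta(g,h)=\int\min\{|g-h|,\varepsilon\}\,d\mu$. The leaves that are not small and the maximal small nodes form a partition of $\Omega$. By balance, each of its cells has volume at least $v$. Let $f_0$ be the average of $f$ over these cells. Roughness gives $\Delta(f,f_0)\ge\varepsilon/2$.

Let $f_1$ be the average of $f$ over the finer partition formed by the leaves of level less than $L$ and the nodes of level $L$. Since $q$ is constant on leaves,
$$\Delta(f,f_1)\le2\|q-f\|_1+\varepsilon/8.$$

The difference $f_1-f_0$ is a sum of increments, one for each small split node $A$ of $T$. The increment vanishes outside $A$, and on $A_i$ it equals $(F(A)/\mu(A))(t_i-w_i)/w_i$. Put $\sigma_A=\min\{\varepsilon,\max_i|t_i-w_i|\}$. The triangle inequality gives
$$\frac{3\varepsilon}8\le2\|q-f\|_1+\frac3\delta\sum_A\mu(A)\sigma_A.$$
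If the sum is at most $\delta\varepsilon/24$, then $\|q-f\|_1\ge\varepsilon/8$ and there is nothing more to prove. Otherwise there is a level whose small split nodes form a disjoint family $\mathcal B$ with
$$V:=\sum_{A\in\mathcal B}\mu(A)\sigma_A\ge\frac{\delta\varepsilon}{24L}.\tag{3.2}$$

*Step 3: a small node is either biased or noisy.* Take $A\in\mathcal B$ with $\sigma=\sigma_A>0$, and let $i$ maximize $|t_i-w_i|$. We claim that, for some $c_1=c_1(\delta)>0$,
$$\pi\big(|\theta_i-t_i|\ge c_1\sigma/\sqrt\ell\mid T,\mathbf x\big)\ge\tfrac12.\tag{3.3}$$
The variable $\theta_i$ has a Beta law with parameter sum $s=a+n(A)$, where $a=a^j(A)$. By centering, its mean $\bar\theta_i$ satisfies
$$s(\bar\theta_i-t_i)=a(w_i-t_i)+n(A_i)-n(A)t_i.$$

Suppose first that $s>64\ell/\sigma^2$. By (3.1), $n(A)\le s/64$, and so
$$|\bar\theta_i-t_i|\ge\tfrac{63}{64}\sigma-\sqrt{\ell/s}\ge\tfrac34\sigma.$$
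The variance is at most $1/(4s)\le\sigma^2/256$. Chebyshev's inequality gives $|\theta_i-t_i|\ge\sigma/2$ with probability at least $15/16$.

Suppose next that $s\le64\ell/\sigma^2$. For all $u,w>0$ with $u+w=s$, the $\operatorname{Beta}(u,w)$ density at $y$ is at most
$$\frac{\sqrt{uw/(2\pi s)}}{y(1-y)}\le\frac{\sqrt s}{y(1-y)}.$$
This follows from $y^u(1-y)^w\le u^uw^w/s^s$ and Stirling's formula for $\log\Gamma$, whose remainder is positive and decreasing on $(0,\infty)$. Within distance $\delta/18$ of $t_i$, the density is therefore at most $288\sqrt\ell/(\delta\sigma)$. So (3.3) holds in both cases with $c_1=\delta/1152$.

*Step 4: adding the errors.* Let $\xi_A$ be the indicator of the event in (3.3). Since $Q(A_i)=Q(A)\theta_i$,
$$F(A)|\theta_i-t_i|\le|F(A)-Q(A)|+|Q(A_i)-F(A_i)|\le2\int_A|q-f|\,d\mu.$$
Consequently
$$\|q-f\|_1\ge\frac{c_1}{6\sqrt\ell}\sum_{A\in\mathcal B}\mu(A)\sigma_A\xi_A.$$
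The terms of the sum are independent, and each is at most $v\varepsilon/\delta$. The sum has mean at least $V/2$ and variance at most $Vv\varepsilon/(4\delta)$. By (3.2), it falls below $V/4$ with probability at most $96vL/\delta^2\to0$. Outside that event, $\|q-f\|_1\ge c\varepsilon/(L\sqrt\ell)$. $\square$

### 3.3. Smooth densities that balanced schemes cannot follow

Write $x=(x_1,y)$ with $y\in[0,1]^{p-1}$. We use densities of the form
$$f=g\Big/\!\int g\,d\mu,\qquad g(x)=2+x_1+W(y),\qquad|W|\le\tfrac12.\tag{3.4}$$
They satisfy $1/3\le f\le3$. If $g$ is $(\varepsilon,v)$-rough, then $f$ is $(\varepsilon/4,v)$-rough.

**Theorem 2.** *Let $\beta\ge1$ and $r=\beta/(3\beta+p-1)$. There is a probability distribution $\nu$ on $\mathcal H(\beta)$ such that, for every balanced prior and $\nu$-almost every $f$,*
$$R_n(f)\ge n^{1-2r}(\log n)^{-4}\quad\text{for all large }n.\tag{3.5}$$
*If the prior is also centered, then for $\nu$-almost every $f$,*
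$$E_f\,\pi\big(\|q-f\|_1\le n^{-r}(\log n)^{-4}\mid\mathbf x\big)\longrightarrow0.\tag{3.6}$$

*Proof.* For a small constant $\gamma\in(0,1]$, put
$$b_l=\gamma l^{-2}2^{-l\beta},\qquad v_l=2^{-l(\beta+p-1)}.$$
We construct $W$ so that, almost surely, $g$ is $(b_l/8,v_l)$-rough for all large $l$. For $p=1$ we may take $W=0$.

For $p\ge2$, fix a smooth function $\varphi:\mathbb R^{p-1}\to[0,1]$ that equals $1$ on $[0,1]^{p-1}$ and vanishes outside $(-1,2)^{p-1}$. Let
$$W(y)=\sum_{l\ge1}b_l\sum_{k\in\{0,\dots,2^l-1\}^{p-1}}\omega_{lk}\,\varphi(2^ly-k),$$
where the $\omega_{lk}$ are independent and uniform on $[-1,1]$. At most $3^{p-1}$ terms of each level are nonzero at any point. So level $l$ has Hölder norm $O(\gamma l^{-2})$. For small $\gamma$, (3.4) holds and $f\in\mathcal H(\beta)$. Let $\nu$ be the law of $f$.

Fix $l$, a region $A$ with $\mu(A)\ge v_l$, and a real $z$. Condition on the coefficients of all levels other than $l$, and put
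$$Z=\mu\{x\in A:|g(x)-z|\le b_l/4\}.$$
At each $x$, some $\omega_{lk}$ enters $g(x)$ with coefficient exactly $b_l$. Hence $EZ\le\mu(A)/4$.

The variable $\omega_{lk}$ affects $g$ only on the column $G_k=\{x:2^ly-k\in(-1,2)^{p-1}\}$. For each $y$, the condition $|g-z|\le b_l/4$ confines $x_1$ to an interval of length $b_l/2$. So changing $\omega_{lk}$ changes $Z$ by at most
$$d_k=\min\{\mu(A\cap G_k),\ \tfrac12b_l(3\cdot2^{-l})^{p-1}\}.$$
The columns overlap at most $3^{p-1}$ times, and therefore
$$\sum_kd_k^2\le\tfrac12\,9^{p-1}b_l2^{-l(p-1)}\mu(A).$$
McDiarmid's inequality [15], $P(Z-EZ\ge t)\le\exp(-2t^2/\sum d_k^2)$, now gives
$$P\big(Z>\mu(A)/2\big)\le\exp\Big(-\frac{\mu(A)2^{l(p-1)}}{4\cdot9^{p-1}b_l}\Big)\le e^{-cl^2}.$$
By (2.1), there are only $e^{O(l)}$ pairs $(A,z)$ with $\mu(A)\ge v_l$ and $z\in(b_l/8)\mathbb Z\cap[0,5]$. By the Borel–Cantelli lemma, almost surely $Z\le\mu(A)/2$ for all these pairs once $l$ is large. Rounding an arbitrary $z$ to the grid shows that $g$ is $(b_l/8,v_l)$-rough. Hence $f$ is $(b_l/32,v_l)$-rough.

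For (3.5), apply Lemma 1 with the largest $l$ such that $nv_l(b_l/32)^2\ge C$. This gives
$$R_n(f)\ge c/v_l\ge c'\big(n/(\log n)^4\big)^{1-2r}.$$
For (3.6), apply Lemma 2 with the smallest $l$ such that $2^{l(3\beta+p-1)}\ge n$. Then $nv_lb_l^2\le1$, $nv_l\asymp n^{2r}$ and $b_l\asymp n^{-r}(\log n)^{-2}$. The excluded radius is of order $n^{-r}(\log n)^{-7/2}$. $\square$

As $\beta\to\infty$, the exponent in Theorem 2 tends to $1/3$. When $p\ge2$, no single balanced scheme approaches this limit, even on polynomials.

**Theorem 3.** *Let $p\ge2$, and let the prior be balanced, with $\kappa$ as in (2.1). Let $k\ge1$ satisfy $D:=\binom{k+p-1}{p-1}-1>3\kappa$. Then there is a positive polynomial density of degree at most $k$ for which (3.5) holds with $r=2k/(6k+1)$. If the prior is centered, (3.6) also holds with this $r$.*

*Proof.* In (3.4), let $W$ be a polynomial of degree at most $k$ without constant term, whose $D$ coefficients are independent and uniform on $[-1/(2D),1/(2D)]$. Fix $\varepsilon\in(0,1)$ and a region $A$ with $\mu(A)\ge v=\varepsilon^{1+1/(2k)}$. Say that a polynomial $P(y)$ of degree at most $k$ *fits* if the set $\{x\in A:|x_1+P(y)|\le\varepsilon\}$ has volume greater than $\mu(A)/2$.

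Among any three fitting polynomials there are two, $P$ and $P'$, whose sets intersect in volume at least $\mu(A)/6$. The sections of this intersection in the direction $x_1$ have length at most $2\varepsilon$. Thus $|P-P'|\le2\varepsilon$ on a set of $y$ of measure at least $\varepsilon^{1/(2k)}/12$.

The Remez inequality of Brudnyi and Ganzburg [2] states that
$$\sup_{[0,1]^{p-1}}|H|\le\big(4(p-1)/|Y|\big)^k\sup_Y|H|$$
for every polynomial $H$ of degree at most $k$ and every $Y\subset[0,1]^{p-1}$ of measure $|Y|>0$. It gives $\|P-P'\|_\infty\le C\varepsilon^{1/2}$. So the fitting polynomials are covered by two balls of radius $C\varepsilon^{1/2}$.

It follows that the probability that $W$ plus some constant fits is at most $C\varepsilon^{D/2}$. By (2.1), $g$ fails to be $(\varepsilon,v)$-rough with probability at most $C\varepsilon^{(D-3\kappa)/2}$. This is summable along $\varepsilon=2^{-l}$. Almost surely, then, $f$ is $(2^{-l-2},2^{-l(1+1/(2k))})$-rough for all large $l$. Apply Lemmas 1 and 2, each with a suitable $2^{-l}\asymp n^{-r}$. $\square$

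## 4. Schemes that attain the bounds

In this section every cut has two parts. We use the *standard parameters*: a constant stopping probability $\rho\in(0,1)$, equal selection probabilities, and $\operatorname{Beta}(\frac12,\frac12)$ allocations. A region with only one available cut may list it twice. With this convention, both examples below satisfy the hypotheses of Theorems 1–4 in [18].

Write $\operatorname{osc}_Ag=\sup_Ag-\inf_Ag$. For a finite tree $T$, put
$$e(T,g)=\sum_{A\text{ leaf of }T}\mu(A)(\operatorname{osc}_Ag)^2.$$
The following standard reduction to approximation is proved in the Appendix.

**Lemma 3.** *Consider a scheme with at most $M$ cuts per region and with the standard parameters. Let $f$ be a density with $1/\Lambda\le f\le\Lambda$, and let $\varepsilon_n^2\log n\to0$. Suppose that for all large $n$ some tree $T$ has at most $n\varepsilon_n^2/\log n$ leaves and $e(T,f)\le\varepsilon_n^2$. Then $R_n(f)\le Cn\varepsilon_n^2$ for large $n$, where $C=C(\Lambda,M,\rho)$. If $\rho>1/2$, then also, for some $C'$,*
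$$E_f\,\pi\big(\|q-f\|_1>C'\varepsilon_n\sqrt{\log n}\mid\mathbf x\big)\to0.$$

We obtain such trees by pruning.

**Lemma 4.** *Consider an infinite binary tree of volume-halving cuts below a region $B$. Suppose that, at every depth, the oscillations of $g$ over the nodes sum to at most $S$. Then for each $N\ge1$ there is a pruned tree $T$ with at most $7N$ leaves, of depth at most $1+3\log_2N$, such that $e(T,g)\le7\mu(B)S^2/N^2$.*

*Proof.* Working from the top, split a node $A$ of depth $j$ exactly when $(\operatorname{osc}_Ag)^2>S^2N^{-3}2^j$. This requires $2^j<N^3$. The number of split nodes at depth $j$ is at most $\min\{2^j,N^{3/2}2^{-j/2}\}$, and these numbers sum to at most $6N$. Each leaf contributes at most $\mu(B)S^2N^{-3}$ to $e(T,g)$. $\square$

A *median cut of $A$ along $P$* divides $A$ into two halves of equal volume, with $P\le z$ on one and $P\ge z$ on the other, for some $z$. If $|g-P|\le\eta$ on $A$, the halves satisfy
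$$\operatorname{osc}_{A_1}g+\operatorname{osc}_{A_2}g\le\operatorname{osc}_Ag+2\eta.\tag{4.1}$$
To apply Lemma 4, the errors $\eta$ must be summable over the whole tree, although only boundedly many cuts are available at each node. We arrange this by letting the address refine the polynomial faster than the number of nodes grows.

**Example 1** (Polynomial level sets). Fix $m\ge1$, and let $D=\binom{m+p}p-1$ be the number of monomials $u^\tau$ with $1\le|\tau|\le m$. The regions are *boxes* and *slabs*.

1. The region $\Omega$ is a box. A box at level $k$ may be bisected along coordinate $1+(k\bmod p)$ into two boxes.
2. A box $B$ that is a cube is also a slab of age $0$. It carries the polynomial $0$, in the coordinates $u$ that rescale $B$ to $[0,1]^p$.
3. A slab of age $j-1$ carrying $P$ has $4^D$ cuts. Choose digits $e_\tau\in\{-3,-1,1,3\}$, and make a median cut along
$$P'=P+4^{-j}\sum_\tau e_\tau u^\tau.$$
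Both halves are slabs of age $j$ carrying $P'$, in the same coordinates $u$.

Each region has at most $M=4^D+1$ cuts, and every cut halves the volume. With the standard parameters, the prior is balanced and centered.

**Theorem 4.** *Take the prior of Example 1. Let $1\le\beta\le m+1$ and $r=\beta/(3\beta+p-1)$. Then for large $n$,*
$$\sup_{f\in\mathcal H(\beta)}R_n(f)\le Cn^{1-2r}(\log n)^{2r}.$$
*If $\rho>1/2$, then $E_f\,\pi(\|q-f\|_1>n^{-r}\log n\mid\mathbf x)\to0$ for every $f\in\mathcal H(\beta)$.*

*Proof.* Use box cuts to reach the cubes of side $h=2^{-l}$. On each cube $B$, Taylor's theorem gives
$$f=z_B+C_0h\,g_B(u)+O(h^\beta).$$
Here $z_B$ is a constant, and $g_B$ is a polynomial of degree at most $m$, without constant term and with coefficients in $[-1,1]$. The constants are uniform over $B$ and $f$.

Every number in $[-1,1]$ has an expansion $\sum_je_j4^{-j}$ with digits in $\{\pm1,\pm3\}$ whose $j$th partial sum has error at most $4^{-j}$. Expand the coefficients of $g_B$ in this way, and use the $j$th digits at every slab of age $j-1$ below $B$. The polynomial used for these cuts is within $D4^{-j}$ of $g_B$.

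Let $S_j$ be the sum of the oscillations of $g_B$ over the slabs of age $j$. Then $S_0\le D$, and (4.1) gives
$$S_j\le S_{j-1}+2^{j-1}\cdot2D4^{-j}=S_{j-1}+D2^{-j}.$$
Hence $S_j\le2D$ for all $j$.

Apply Lemma 4 in each cube with $N=h^{1-\beta}$. The resulting tree has at most $7h^{-(\beta+p-1)}$ leaves, and
$$e(T,f)\le C(h^2N^{-2}+h^{2\beta})=2Ch^{2\beta}.$$
Choose $h^{3\beta+p-1}\asymp(\log n)/n$. Lemma 3 then applies with $\varepsilon_n$ a large multiple of $((\log n)/n)^r$. $\square$

The tree in this proof has depth at most $1+l(3\beta+p-3)$, which is less than $\log_2n$ for large $n$. Forcing a stop at level $\lceil\log_2n\rceil$ does not reduce its prior probability, and can only make the random tree smaller. So Theorem 4 also holds for the truncated prior. The exact recursion of [18] then visits $O(n^{\log_2(2M)})$ regions, a polynomial number.

Theorems 3 and 4 also measure the value of having more cuts to choose from. Fix $p\ge2$ and a large $M$. Consider the regular priors with at most $M$ cuts per region, all halving the volume. Let $r_M$ be the supremum of the exponents $r$ such that one of these priors has $R_n(f)=O(n^{1-2r})$ for every positive $C^\infty$ density $f$. Taking $m\asymp(\log M)^{1/p}$ in Theorem 4 and $k\asymp(\log M)^{1/(p-1)}$ in Theorem 3 gives
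$$c(\log M)^{-1/(p-1)}\le\tfrac13-r_M\le C(\log M)^{-1/p}.\tag{4.2}$$

Without balance, a region can acquire a long address while losing almost no volume. The tree can then imitate a prior on a net, as in [9], before it follows the level sets.

**Example 2** (Unbalanced cuts). Fix $\beta\ge1$. For each $s\ge1$, the unit ball of $\|\cdot\|_\beta$ contains a $2^{-s}$-net in the supremum norm with at most $2^{C2^{sp/\beta}}$ elements [12]. Give each element a binary codeword consisting of $s$ zeros, a one, and an index of $\lceil C2^{sp/\beta}\rceil$ bits. No codeword is a prefix of another.

Each region carries a word, and $\Omega$ carries the empty word.

1. A region at level $k$ whose word is not a codeword has two cuts. Each splits off a fraction $\eta_k=2^{-2^k}$ of the volume. The first appends $0$ to the word of both parts, and the second appends $1$.
2. A region carrying the codeword of $g$ has a median cut along $g$. Both halves keep the word.

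So that the regions approximate open sets, as [18] requires, we give $\Omega$ a third cut. It starts the box cuts of Example 1.

**Theorem 5.** *Take the prior of Example 2 with the standard parameters, and let $r=\min\{\beta/(2\beta+p),1/3\}$. Then for large $n$,*
$$\sup_{f\in\mathcal H(\beta)}R_n(f)\le n^{1-2r}(\log n)^2.$$
*If $\rho>1/2$, then $E_f\,\pi(\|q-f\|_1>n^{-r}(\log n)^2\mid\mathbf x)\to0$ for every $f\in\mathcal H(\beta)$. Conversely, every regular prior satisfies $\sup_{f\in\mathcal H(\beta)}R_n(f)\ge cn^{1-2r}$ for large $n$.*

*Proof.* Put $\varepsilon=2^{-s}$, and choose a net element $g$ with $\|f/\Lambda-g\|_\infty\le\varepsilon$. Its codeword has length $b\le C\varepsilon^{-p/\beta}$. Let $k_0$ be the least integer with $\eta_{k_0}\le\varepsilon^2$, so that $2^{k_0}\le4s$.

Select cuts that spell the codeword. At levels less than $k_0$, continue in both parts. From level $k_0$ on, stop each split-off part and continue only in the remainder. The stopped parts number at most $4sb$, and their total volume is at most $\sum_{k\ge k_0}\eta_k\le2\varepsilon^2$.

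At most $4s$ unstopped regions remain at level $b$, and each carries the codeword of $g$. By (4.1) with $\eta=0$, Lemma 4 applies in each of them with $S=2$ and $N=1/\varepsilon$. We obtain a tree with at most $Cs\,\varepsilon^{-\max\{1,p/\beta\}}$ leaves and $e(T,f)\le C\varepsilon^2$. Choosing $\varepsilon\asymp((\log n)^2/n)^r$ and applying Lemma 3 proves the upper bounds.

For $\beta\ge p$, the converse is Theorem 1. For $\beta<p$, convexity shows that the estimator $n^{-1}\sum_{i<n}\bar q_i$ has Kullback–Leibler risk at most $R_n(f)/n$. The minimax Kullback–Leibler risk over $\mathcal H(\beta)$ is at least $cn^{-2\beta/(2\beta+p)}$ [19]. $\square$

## 5. Concluding remarks

The rate $n^{-1/(p+2)}$ is a property of boxes. With other regions, the construction of Wong and Ma can exploit any prescribed degree of smoothness when $p\ge2$, while keeping conjugacy and a recursion of polynomial size. With balanced cuts, however, it cannot be minimax in predictive risk for any $\beta>1$. Unbalanced cuts recover the minimax exponent exactly when $\beta\le p$.

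Three questions remain. Our upper and lower bounds differ by logarithmic factors. The two sides of (4.2) have different exponents. Finally, the lower bound on posterior contraction requires balance and centering, and for other regular priors we have bounded only the cumulative predictive risk.

The examples are not proposed as practical methods. In Example 1 the degree of the polynomial size bound grows quickly with $m$ and $p$, and the cuts require volumes of semialgebraic sets.

## Appendix

*Proof of Lemma 3.* Let $T$ have $I$ leaves. For large $n$ we have $I\le n$ and $n\varepsilon_n^2\ge\log n$. Let $f_T$ be the average of $f$ over the leaves, and put $\zeta=1/(nI)$.

Let $G$ be the event that the random tree is $T$ and that, at each split node $A$,
$$(1-\zeta)t\le\theta_1(A)\le(1-\zeta)t+\zeta,\qquad t=F(A_1)/F(A).$$
The $\operatorname{Beta}(\frac12,\frac12)$ density exceeds $1/2$. Therefore
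$$\pi(G)\ge\big(\rho(1-\rho)\zeta/(2M)\big)^I\ge e^{-Cn\varepsilon_n^2}.$$

On $G$, both proportions at each split node are at least $1-\zeta$ times their true values. Hence $q\ge(1-1/n)f_T$, and
$$\operatorname{KL}(f,q)\le\int\frac{(f-f_T)^2}{f_T}\,d\mu+\frac2n\le(\Lambda+2)\varepsilon_n^2.$$
Restrict the integral defining $\Phi_n$ to $G$ and use Jensen's inequality, as in [1]. This gives
$$R_n(f)\le-\log\pi(G)+n\sup_G\operatorname{KL}(f,q)\le Cn\varepsilon_n^2.$$

For contraction we use Theorem 2.1 of [10]. Let $\tilde\varepsilon_n\le\bar\varepsilon_n\to0$ with $n\tilde\varepsilon_n^2\to\infty$. That theorem gives Hellinger contraction, and hence $L_1$ contraction, at a multiple of $\bar\varepsilon_n$ under the following conditions.

1. The set where $\int f\log(f/q)$ and $\int f\log^2(f/q)$ are both at most $\tilde\varepsilon_n^2$ has prior mass at least $e^{-c_2n\tilde\varepsilon_n^2}$.
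2. There are sets $\mathcal P_n$ with $\pi(\mathcal P_n^c)\le e^{-(c_2+4)n\tilde\varepsilon_n^2}$ whose Hellinger $\bar\varepsilon_n$-entropy is $O(n\bar\varepsilon_n^2)$.

On $G$ we have $q/f\ge1/(2\Lambda^2)$. For $z\ge-\log(2\Lambda^2)$, we have $z^2\le4\Lambda^2(e^z-1-z)$. Thus $\int f\log^2(f/q)\le4\Lambda^2\operatorname{KL}(f,q)$ on $G$, and the first condition holds with $\tilde\varepsilon_n=C\varepsilon_n$.

Let $\mathcal P_n$ consist of the densities that are constant on the leaves of some tree with at most $I'=\lceil C_2n\varepsilon_n^2\rceil$ leaves. For $\rho>1/2$, the shape of the random tree is a subcritical Galton–Watson tree with bounded offspring. So $\pi(\mathcal P_n^c)\le e^{-cI'}$, which is small enough when $C_2$ is large.

There are at most $(4M)^{I'}$ such trees. For each of them, the Hellinger metric is the Euclidean metric on part of a unit sphere in dimension at most $I'$. Since $\varepsilon_n\ge n^{-1/2}$, the entropy is $O(I'\log n)$. The second condition therefore holds with $\bar\varepsilon_n=\tilde\varepsilon_n\sqrt{\log n}$. $\square$
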